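# On Pseudoconvex Functions Whose Proximal Subgradients Nowhere Generate the Normal Cone to the Lower Level Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every $n\ge2$ we construct a locally Lipschitz pseudoconvex function on $\mathbb R^n$, without Clarke critical points, that has proximal subgradients at only countably many points. At no point do these subgradients generate the normal cone to the lower level set. The same holds for the subdifferential defined by any fixed modulus of smoothness. On the other hand, if a locally Lipschitz quasiconvex function without Clarke critical points has level sets of class $C^{1,\alpha}$, $0<\alpha\le1$, then its proximal subgradients generate the normal cone on a set of Hausdorff dimension at least $(n-1)\alpha$. This bound is attained for all such $n$ and $\alpha$.

*Key words and phrases:* Pseudoconvex, Quasiconvex, Proximal subdifferential, Normal cone, Level set, Hausdorff dimension, Variational inequalities.

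*2020 Mathematics Subject Classification.* 26B25, 49J52, 90C26, 28A78.

## 1. Introduction

A nonzero gradient of a quasiconvex function $f$ generates the normal cone $N_f(x)$ to the lower level set at $x$. Nonsmooth versions of this fact underlie many optimality conditions. We refer to [6] for Lipschitz functions and to [4, 5] for formulas that use subgradients at nearby points.

For lower semicontinuous pseudoconvex functions and a wide class of abstract subdifferentials, Hassouni and Jaddar [9, Proposition 3.8] prove that
$$[\partial f(x)]^{\circ\circ}\subset N_f(x).\tag{1.1}$$
They obtain equality under an additional hypothesis [9, Proposition 3.3] and regard it as a regularity condition. We ask how small the set of points with equality can be.

Suppose that $f$ is locally Lipschitz and quasiconvex on $\mathbb R^n$, $n\ge2$, and has no Clarke critical point. Then equality holds everywhere for the Clarke subdifferential [6, Theorem 2.4.7 and its Corollary 1]. It holds almost everywhere for the Fréchet subdifferential, by Rademacher's theorem. We show that it can fail *everywhere* for the proximal subdifferential, and for the subdifferential defined by any fixed modulus. All these subdifferentials are covered by [9]. If in addition the level sets are of class $C^{1,\alpha}$, we show that the least possible dimension of the set of points with proximal equality is exactly $(n-1)\alpha$.

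The closest earlier examples known to us are in one variable. Borwein, Girgensohn and Wang [3] constructed Lipschitz functions that have proximal or Hölder subgradients only at the dyadic rationals; see also Benoist [2]. Such a function can be made increasing and composed with a linear form. The result is pseudoconvex on $\mathbb R^n$, but it satisfies equality in (1.1) on a dense family of hyperplanes. Separable sums of such functions have subgradients at only countably many points, but they are not quasiconvex [8]. We borrow from [2, 3] the idea of superposing perturbations at many scales. The new point is to confine the subgradients in all $n$ directions while every lower level set stays convex.

Section 2 contains the notation and three lemmas. The examples and the lower bound are in Section 3. Section 4 gives a consequence for the optimality conditions of [9].

## 2. Preliminaries

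Let $n\ge2$. We denote by $|\cdot|$ the Euclidean norm and by $\mathcal H^\gamma$ the Hausdorff outer measure. The polar cone of $A$ is $A^\circ$, so that $\emptyset^{\circ\circ}=\{0\}$. For a quasiconvex function $f$ we set
$$S_f(\lambda)=\{x;\ f(x)\le\lambda\},\qquad N_f(x)=[S_f(f(x))-x]^\circ,\qquad T_f(x)=[N_f(x)]^\circ .$$
The Fréchet and Clarke subdifferentials are written $\partial^F$ and $\partial^C$. A point $x$ is *critical* if $0\in\partial^Cf(x)$. The set of points where $\partial f$ is nonempty is $\operatorname{dom}\partial f$.

**Definition 2.1.** A *modulus* is a continuous, increasing, concave function $\omega$ on $[0,+\infty[$ with $\omega(0)=0$. We write $p\in\partial^\omega f(x)$ if $f(x)$ is finite and there are $\kappa,\rho>0$ such that
$$f(y)\ge f(x)+\langle p,y-x\rangle-\kappa|y-x|\,\omega(|y-x|)\quad\text{for }|y-x|\le\rho.\tag{2.1}$$

The choice $\omega(r)=r$ gives the proximal subdifferential $\partial^P$. The choices $\omega(r)=r^\gamma$, $0<\gamma\le1$, give the Hölder subdifferentials. By concavity, $\omega(Lr)\le L\omega(r)$ for $L\ge1$, and $r\,\omega(1)\le\omega(r)$ for $r\le1$. In particular
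$$\partial^P\subset\partial^\omega\subset\partial^F\subset\partial^C.$$
Each $\partial^\omega$ satisfies the axioms (P1)–(P4) of [9] and is contained in the dag subdifferential. Hilbert spaces are $\partial^\omega$-reliable, by the proximal fuzzy sum rule [7, Chapter 1].

A function $f$ is *pseudoconvex for* $\partial$ if $f(y)<f(x)$ implies $\langle p,y-x\rangle<0$ for all $p\in\partial f(x)$. Below, *pseudoconvex* means pseudoconvex for $\partial^C$, and hence for every smaller subdifferential. The first lemma is known (see [1, 9]).

**Lemma 2.1.** *A locally Lipschitz quasiconvex function without critical points is pseudoconvex, and it satisfies (1.1) for every $\partial\subset\partial^C$.*

*Proof.* Let $p\in\partial^Cf(x)$ and $f(y)<f(x)$. For $x'$ near $x$ and $0<r<1$, quasiconvexity gives $f(x'+r(y-x))\le f(x')$. Hence $\langle p,y-x\rangle\le0$. The inequality is strict, because $p\neq0$ and $\{f<f(x)\}$ is open. Since $f$ has no local minimum, this open set is dense in $S_f(f(x))$. Thus $p\in N_f(x)$. □

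As is classical in quasiconvex analysis, we shall describe a function by a family of convex functions indexed by the level.

**Definition 2.2.** A function $W(s,\lambda)$ on $\mathbb R^{n-1}\times\mathbb R$ is *admissible* if it is $\frac12$-Lipschitz and $s\mapsto W(s,\lambda)+\frac12|s|^2$ is convex for every $\lambda$. We then put
$$U(s,\lambda)=\lambda-|s|^2-W(s,\lambda),\qquad H(s,\lambda)=(s,U(s,\lambda)).$$

**Lemma 2.2.** *Let $W$ be admissible. Then $H$ is a locally bi-Lipschitz homeomorphism of $\mathbb R^n$, and the function $f$ defined by $f(H(s,\lambda))=\lambda$ has the following properties.*

**i)** *It is locally Lipschitz, quasiconvex and pseudoconvex, and has no critical point. The set $S_f(\lambda)$ is the hypograph of the strictly concave function $U(\cdot,\lambda)$.*

**ii)** *If $z=(s,\lambda)$ and $(q,m)\in\partial^\omega f(H(z))$, then $m>0$ and*
$$(q/m-2s,\ 1-1/m)\in\partial^\omega W(z).$$

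*Proof.* The function $U$ is locally Lipschitz, and its difference quotients in $\lambda$ lie in $[\frac12,\frac32]$. This gives the assertion on $H$, the local Lipschitz continuity of $f$ and the description of $S_f(\lambda)$. The difference quotients of $f$ in its last variable lie in $[\frac23,2]$, and so does the last coordinate of each Clarke subgradient. Lemma 2.1 completes i).

For ii), apply (2.1) at $H(z)$ with $y=H(z+d)$, where $d=(e,r)$ is small. With $\Delta=W(z+d)-W(z)$ and a suitable $\kappa'$, we obtain
$$r\ge\langle q,e\rangle+m\big(r-2\langle s,e\rangle-|e|^2-\Delta\big)-\kappa'|d|\,\omega(|d|).$$
It remains to solve for $\Delta$ and absorb $|e|^2$ in the error term. □

The last lemma will be used to rule out subgradients.

**Lemma 2.3.** *Let $p\in\partial^\omega W(z)$, with constants $\kappa,\rho$ in (2.1). Let $v\in\mathbb R^n$ and $r_0\neq0$ satisfy $|r_0v|\le\rho$. Suppose that, for some real $\beta,M,\varepsilon$,*
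$$W(z+rv)-W(z)\le\beta r-Mr^2+\varepsilon|r|$$
*for all $r$ near $0$ and for $r=r_0$. Then*
$$M|r_0|\le2\varepsilon+\kappa|v|\,\omega(|r_0v|).$$

*Proof.* For these values of $r$ we have
$$(\langle p,v\rangle-\beta)r+Mr^2\le\varepsilon|r|+\kappa|rv|\,\omega(|rv|).$$
Divide by $|r|$. Letting $r\to0$ from both sides gives $|\langle p,v\rangle-\beta|\le\varepsilon$. Now take $r=r_0$. □

Finally, let $\phi$ be the $1$-periodic function equal to $-u^2$ on $[-\frac12,\frac12]$. It is $1$-Lipschitz, and $\phi(u)+u^2=\max_{j\in\mathbb Z}(2ju-j^2)$ is convex. At each point of $\mathbb Z+\frac12$, the left derivative of $\phi$ is $-1$ and the right derivative is $1$.

## 3. Subgradients and Normal Cones to Lower Level Sets

### 3.1. Strict Inclusion at Every Point

We shall add up copies of $\phi$ along directions that tend to the $\lambda$-axis. Each term is then very concave in $\lambda$ but almost convex in $s$. Unless $n$ terms have a corner at a given point, we can move along the corners that are present and detect the concavity of a later term.

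**Theorem 3.1.** *Let $n\ge2$ and let $\omega$ be a modulus. There is a locally Lipschitz, quasiconvex and pseudoconvex function $f:\mathbb R^n\to\mathbb R$, without critical points, such that*

**i)** *$\operatorname{dom}\partial^\omega f$ is countable;*

**ii)** *$[\partial^\omega f(x)]^{\circ\circ}\subsetneq N_f(x)$ for every $x\in\mathbb R^n$;*

**iii)** *$f$ is not constant on any nondegenerate segment.*

*Proof.* **Step 1: construction.** Put $b_0=(0,1)\in\mathbb R^{n-1}\times\mathbb R$ and $\eta_1=\frac1{16}$. For $k\ge1$ we shall choose $\eta_k>0$, a rational $h_k>0$ and a rational vector $b_k=(\theta_k,1)$. We then set
$$W_k(z)=\eta_kh_k\,\phi\big(\langle b_k,z\rangle/h_k\big),\qquad d_k(z)=\operatorname{dist}\big(\langle b_k,z\rangle,\ h_k(\mathbb Z+\tfrac12)\big).$$
The choices will preserve the following property:

(G) every family of at most $n$ of the vectors $b_0,b_1,\dots$ is linearly independent.

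Suppose that $\eta_k$ and the data with indices $j<k$ are known. Let $V_k$ be the set of points $z$ such that $d_j(z)=0$ for at least $n$ indices $1\le j<k$. By (G) and Cramer's rule, $V_k\subset\nu_k^{-1}\mathbb Z^n$ for some positive integer $\nu_k$. By (G) again, there is $L_k\ge1$ with the following two properties.

(a) If $d_j(z)\le\delta$ for at least $n$ indices $1\le j<k$, then some point of $V_k$ lies within $L_k\delta$ of $z$.

(b) For each $I\subset\{1,\dots,k-1\}$ with at most $n-1$ elements, there is $w$ such that $|w|\le L_k/2$, $\langle b_0,w\rangle=1$ and $\langle b_j,w\rangle=0$ for $j\in I$.

Choose $h_k\le1/k$ so that $1/h_k$ is an integer multiple of $\nu_k$, and so small that
$$\delta_k:=\frac{h_k}{8L_k}<\delta_{k-1},\qquad kL_k\,\omega(h_k)<\frac{\eta_k}{32L_k^2},\tag{3.1}$$
where $\delta_0=1$. Next choose a rational $\theta_k$ with $|\theta_k|\le h_k/(8kL_k)$ that preserves (G). This is possible because $\theta_k$ has only to avoid finitely many proper affine subspaces of $\mathbb R^{n-1}$. Note that (G) forces $\theta_k\ne0$. Finally put
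$$\eta_{k+1}=\frac{\eta_k}{256L_k^3}.$$

Let $(\lambda_i)_{i\ge1}$ enumerate $\mathbb Q$ without repetition, and set
$$W_0(s,\lambda)=-\sum_{i\ge1}2^{-i-2}\big(|\lambda-\lambda_i|-|\lambda_i|\big),\qquad W=\sum_{k\ge0}W_k.$$
The function $W_0$ is concave, $\frac14$-Lipschitz and independent of $s$. For $k\ge1$, the function $W_k$ is bounded by $\eta_k$ and is $2\eta_k$-Lipschitz, and
$$s\mapsto W_k(s,\lambda)+\eta_kh_k^{-1}|\theta_k|^2|s|^2$$
is convex. Since $|\theta_k|^2\le h_k$ and $\sum\eta_k\le\frac18$, the function $W$ is admissible. Let $f$ be given by Lemma 2.2. Its level sets are graphs of strictly concave functions, so iii) holds.

**Step 2: new corners avoid the sets $V_k$.** Put
$$I_k(z)=\{j;\ 1\le j<k,\ d_j(z)\le\delta_k\}.$$
We claim that
$$|z|\le k\ \text{ and }\ \#I_k(z)\ge n\quad\Longrightarrow\quad d_k(z)>\delta_k.\tag{3.2}$$
Indeed, (a) gives $z'\in V_k$ with $|z-z'|\le h_k/8$. We have $\langle b_0,z'\rangle\in h_k\mathbb Z$ and
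$$|\langle b_k,z\rangle-\langle b_0,z'\rangle|\le k|\theta_k|+h_k/8\le h_k/4.$$
Hence $d_k(z)\ge h_k/4>\delta_k$.

It follows that $J(z)=\{k\ge1;\ d_k(z)=0\}$ is finite for every $z$. For if it has at least $n$ elements, then (3.2) applies to all large $k$.

Let $V=\bigcup_kV_k\subset\mathbb Q^n$. We also have
$$z\notin V\quad\Longrightarrow\quad \#I_k(z)\le n-1\ \text{ for infinitely many }k.\tag{3.3}$$
Suppose, on the contrary, that $\#I_k(z)\ge n$ for all $k\ge k_0$, where $k_0\ge|z|$. By (3.2), $d_j(z)>\delta_j>\delta_k$ for $k_0\le j<k$. Thus $I_k(z)\subset\{1,\dots,k_0-1\}$. Since $\delta_k\to0$, we get $I_k(z)\subset J(z)$ for large $k$, and so $z\in V$.

**Step 3: there is no subgradient outside $V$.** Suppose that $z\notin V$ and $p\in\partial^\omega W(z)$, with constants $\kappa,\rho$. By Step 2 we can fix $k\ge\kappa$ such that
$$h_k\le\rho,\qquad d_k(z)>0,\qquad \#I_k(z)\le n-1.$$
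Take $w$ from (b) with $I=I_k(z)$. Then $\langle b_k,w\rangle\ge\frac12$, and $v=w/\langle b_k,w\rangle$ satisfies $|v|\le L_k$.

Put $r_1=\delta_k/(2L_k)=h_k/(16L_k^2)$. We examine the terms of $W(z+rv)$ as functions of $r$.

- The terms with $j\in I_k(z)$ are constant. For the other indices $1\le j<k$ and for $|r|\le r_1$, we have $|\langle b_j,rv\rangle|\le\delta_k<d_j(z)$. These terms are therefore concave on $[-r_1,r_1]$, and so is the term $W_0$. On this interval, the sum over $j<k$ lies below an affine function that agrees with it at $r=0$.
- The $k$-th term is a quadratic polynomial with leading coefficient $-\eta_k/h_k$ on a closed interval of length $h_k$ with $0$ in its interior. This interval contains a point $r_0\in\{r_1,-r_1\}$.
- The sum over $j>k$ is Lipschitz with constant $\varepsilon=4L_k\eta_{k+1}=\eta_k/(64L_k^2)$.

Since $|r_0v|\le h_k\le\rho$, Lemma 2.3 with $M=\eta_k/h_k$ gives
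$$\frac{\eta_k}{16L_k^2}\le\frac{\eta_k}{32L_k^2}+kL_k\,\omega(h_k).$$
This contradicts (3.1).

By Lemma 2.2, $\operatorname{dom}\partial^\omega f\subset H(V)$, which proves i). It also proves ii) outside $H(V)$, because $x$ is a boundary point of $S_f(f(x))$ and so $N_f(x)\ne\{0\}$.

**Step 4: the points of $V$.** Let $z=(s,\lambda)\in V$ and $x=H(z)$. Then $\lambda=\lambda_i$ for some $i$; put $c=2^{-i-2}$. The Lipschitz constants in our series are summable, so one-sided directional derivatives may be computed term by term. For some linear form $\Lambda$, this gives
$$W'(z;(e,r))=\Lambda(e,r)+\sum_{j\in J(z)}\eta_j\,|\langle\theta_j,e\rangle+r|-c|r|.$$
As $J(z)$ is finite and each $\theta_j$ is nonzero, we can fix $e$ with $|\langle\theta_j,e\rangle|\ge1$ for all $j\in J(z)$. Then
$$W'(z;(e,1))+W'(z;(e,-1))=2W'(z;(e,0))-2c.$$
Every $p\in\partial^\omega W(z)$ satisfies $\langle p,\cdot\rangle\le W'(z;\cdot)$. Hence
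$$\langle p,(e,0)\rangle\le W'(z;(e,0))-c.\tag{3.4}$$

Let $u=U'(z;(e,0))=-2\langle s,e\rangle-W'(z;(e,0))$ and $d=(e,u+c)$. For each $(q,m)\in\partial^\omega f(x)$, Lemma 2.2 and (3.4) yield
$$\langle(q,m),d\rangle=m\big(\langle q/m-2s,e\rangle-W'(z;(e,0))+c\big)\le0.$$
Thus $d\in[\partial^\omega f(x)]^\circ$. On the other hand, $T_f(x)$ is the hypograph of the directional derivative of the concave function $U(\cdot,\lambda)$ at $s$. Since $c>0$, it does not contain $d$. The cones $[\partial^\omega f(x)]^{\circ\circ}$ and $N_f(x)$ therefore have different polars. Together with Lemma 2.1, this proves ii). □

With $\omega(r)=\sum_{j\ge1}2^{-j}r^{1/j}$, one function serves for the proximal subdifferential and all the Hölder subdifferentials. Thus the countability phenomenon of [3] occurs among pseudoconvex functions in every dimension.

The set in i) cannot be finite, since $\operatorname{dom}\partial^Pf$ is dense [7, Chapter 1]. Nor can $\partial^\omega$ be replaced by $\partial^F$, by Rademacher's theorem. Assertion ii) carries over to the Banach space setting of [9].

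**Corollary 3.2.** *Let $X$ be a real Banach space of dimension at least two, and let $\omega$ be a modulus. There is a locally Lipschitz pseudoconvex function $g$ on $X$, without critical points, such that $[\partial^\omega g(x)]^{\circ\circ}\subsetneq N_g(x)$ for all $x\in X$.*

*Proof.* Take a continuous linear surjection $A:X\to\mathbb R^2$ and put $g=f\circ A$, with $f$ as in Theorem 3.1 for $n=2$. The map $A^*$ is injective and $\partial^Cg(x)\subset A^*\partial^Cf(Ax)$. Hence $g$ is pseudoconvex and has no critical point.

Each $p\in\partial^\omega g(x)$ vanishes on $\ker A$, so $p=A^*q$ for some $q$. Using a linear right inverse of $A$ in (2.1), we get $q\in\partial^\omega f(Ax)$. Consequently
$$[\partial^\omega g(x)]^{\circ\circ}\subset A^*\big([\partial^\omega f(Ax)]^{\circ\circ}\big)\subsetneq A^*N_f(Ax)=N_g(x).\qquad\square$$

### 3.2. Functions with Smooth Level Sets

The lower level sets in Theorem 3.1 have corners. When they are smooth, equality in (1.1) must hold on a large set. In the next statement the Hölder constants may depend on the level in an arbitrary way.

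**Theorem 3.3.** *Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz and quasiconvex, and let $G$ be a nonempty open set without critical points. Suppose that the level sets of $f$ in $G$ are hypersurfaces locally of class $C^{1,\alpha}$, where $0<\alpha\le1$. Then*
$$\{x\in G;\ [\partial^Pf(x)]^{\circ\circ}=N_f(x)\}=G\cap\operatorname{dom}\partial^Pf,$$
*and this set has positive $\mathcal H^{(n-1)\alpha}$ measure.*

*Proof.* A point $x\in G$ is not a local extremum. So $S_f(f(x))$ has nonempty interior and $x$ lies on its boundary. It follows that $N_f(x)$ is a half-line normal to the level surface. Quasiconvexity gives $\partial^Pf(x)\subset N_f(x)$, and $0\notin\partial^Pf(x)$. This proves that the two sets are equal.

To estimate the measure we use the classical device of touching the graph by paraboloids. We may assume that $0\in G$. By separation and the upper semicontinuity of $\partial^Cf$, there are a unit vector $v$, numbers $r,L,c>0$ and a closed ball $B=\{|x|\le3r\}\subset G$ such that $f$ is $L$-Lipschitz on $B$ and
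$$\langle p,v\rangle\ge c|p|>0\quad\text{for all }x\in B,\ p\in\partial^Cf(x).\tag{3.5}$$

Let $Y=\{y\in v^\perp;\ |y|\le r\}$ and $\mu=L/r$. For $y\in Y$, choose a minimizer $x_y$ of $f+\mu|\cdot-y|^2$ on $B$. Comparison with the point $y$ gives $|x_y-y|\le r$. Hence $x_y$ is interior to $B$, and
$$p_y=2\mu(y-x_y)\in\partial^Pf(x_y).$$
The vector $p_y$ is a nonzero normal to the level surface at $x_y$. So there is a positive integer $K$ with the following property: for each $e\perp p_y$ with $|e|\le1/K$, some $z\in B$ satisfies
$$f(z)=f(x_y),\qquad |z-x_y-e|\le K|e|^{1+\alpha}.$$
Fix $K$ such that the set $Y_K$ of points $y$ with this property has $\mathcal H^{n-1}(Y_K)>0$.

Let $y\ne y'$ belong to $Y_K$, and write $x=x_y$, $x'=x_{y'}$. For $e$ and $z$ as above, minimality gives
$$f(x')+\mu|x'-y'|^2\le f(x)+\mu|z-y'|^2,$$
$$f(x)+\mu|x-y|^2\le f(x')+\mu|x'-y|^2.$$
Adding and expanding, we find
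$$-2\langle x'-x,y'-y\rangle\le2\langle z-x,x-y'\rangle+|z-x|^2.$$
Since $e\perp x-y$, it follows that
$$\langle e,y'-y\rangle\le|x'-x|\,|y'-y|+K_1|e|^{1+\alpha},$$
where $K_1$ depends only on $K$ and $r$.

By (3.5), the projection of $y'-y\in v^\perp$ on $p_y^\perp$ has length at least $c|y'-y|$. Take $e$ of length $\sigma$ in the direction of this projection. Then
$$(c\sigma-|x'-x|)\,|y'-y|\le K_1\sigma^{1+\alpha}\quad\text{for }0<\sigma\le1/K.$$
Small values of $\sigma$ show that $x\ne x'$. If $|x'-x|\le c/(2K)$, the choice $\sigma=2|x'-x|/c$ gives
$$|y'-y|\le K_2|x'-x|^\alpha,$$
with $K_2$ independent of $y,y'$. Since $Y$ is bounded, this holds for all pairs after enlarging $K_2$.

Thus $Y_K$ is the image of a subset of $G\cap\operatorname{dom}\partial^Pf$ under an $\alpha$-Hölder map. Such a map sends $\mathcal H^{(n-1)\alpha}$-null sets to $\mathcal H^{n-1}$-null sets, and the result follows. □

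The exponent cannot be improved, even for $C^1$ functions.

**Theorem 3.4.** *Let $n\ge2$ and $0<\alpha\le1$. There is a quasiconvex and pseudoconvex function $f\in C^1(\mathbb R^n)$, with nowhere vanishing gradient and with level sets locally of class $C^{1,\alpha}$, such that*
$$\{x\in G;\ [\partial^Pf(x)]^{\circ\circ}=N_f(x)\}$$
*has Hausdorff dimension $(n-1)\alpha$ for every nonempty open set $G$.*

*Proof.* We round off the corners of $\phi$ and add the terms in blocks of $n$.

Fix a smooth function $\chi$ supported in $[-1,1]$, with $0\le\chi\le1$ and integral $1$. For $0<\sigma\le\frac14$, let $\phi_\sigma$ be the convolution of $\phi$ with $\sigma^{-1}\chi(\cdot/\sigma)$. Then
$$|\phi_\sigma'|\le1,\qquad -2\le\phi_\sigma''\le2/\sigma,$$
and $\phi_\sigma''=-2$ at distance at least $\sigma$ from $\mathbb Z+\frac12$.

**Step 1: one block.** Let $R\ge n$ and $0<\tau<1$. Put $\theta_0=1$ and $\theta_i=\tau R^{-i}$ for $1\le i\le n-1$. Define linear forms of $z=(s,\lambda)$ by
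$$\ell_i(z)=\lambda+\theta_is_i\quad(1\le i\le n-1),\qquad \ell_n(z)=\lambda.$$
For $1\le i\le n$ set
$$\eta_i=R^{-i},\qquad h_i=\eta_i\theta_{i-1}^2/R,\qquad w_i=\min\{\tau^{1+1/\alpha},\,h_i/4\},$$
$$P_i(z)=\eta_ih_i\,\phi_{w_i/h_i}\big(\ell_i(z)/h_i\big).$$
The block $P=P_1+\dots+P_n$ is smooth and has bounded second derivatives. We claim that, for every $\tau$:

(α) $|P|\le n/R$ and $|\nabla P|\le2n/R$;

(β) $s\mapsto P(s,\lambda)+(n/R)|s|^2$ is convex;

(γ) $s\mapsto\nabla_sP(s,\lambda)$ is $\alpha$-Hölder with constant $8n/R$.

Assertion (α) is immediate. The term $P_n$ does not depend on $s$. For $i<n$ we have $\theta_i\le\theta_{i-1}/R$, so $\eta_i\theta_i^2/h_i\le1/R$. This gives (β).

For (γ), note that $\nabla_sP_i$ has oscillation at most $2\eta_i\theta_i$ and is Lipschitz in $s$ with constant $2\eta_i\theta_i^2/w_i$. Its $\alpha$-Hölder constant in $s$ is therefore at most
$$(2\eta_i\theta_i)^{1-\alpha}(2\eta_i\theta_i^2/w_i)^\alpha.$$
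If $w_i=\tau^{1+1/\alpha}$, this is at most $2\eta_i\le2/R$. If $w_i=h_i/4$, both quantities in parentheses are at most $8/R$. This proves (γ).

Now consider the set
$$E=\{z;\ \operatorname{dist}(\ell_i(z),h_i(\mathbb Z+\tfrac12))\le w_i\ \text{ for }1\le i\le n\}.$$
It is the union of the cells $\{z;\ |\ell_i(z)-a_i|\le w_i\text{ for all }i\}$, where $a_i\in h_i(\mathbb Z+\frac12)$. Fix $k\ge1$. In the following estimates the constants depend on $n,k,R$, but not on $\tau$.

Since $\lambda=\ell_n$ and $s_i=(\ell_i-\ell_n)/\theta_i$, each cell has diameter $O(\tau^{1/\alpha})$. Suppose that a cell meets the ball $\{|z|\le k\}$. As $h_1=R^{-2}$, there are $O(1)$ choices for $a_1$. For $i\ge2$ we have
$$|a_i-a_1|\le(2k+2)\tau,\qquad h_i=R^{1-3i}\tau^2,$$
so there are then $O(1/\tau)$ choices for $a_i$. Hence
$$E\cap\{|z|\le k\}\ \text{ is covered by }O(\tau^{1-n})\text{ sets of diameter }O(\tau^{1/\alpha}).\tag{3.6}$$

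**Step 2: the sum of the blocks.** We define successively blocks $P^{(k)}$, with parameters $R_k,\tau_k$ and associated sets $E_k$. Let $A_k$ bound the operator norm of the Hessian of $\sum_{j<k}P^{(j)}$. Choose
$$R_k\ge n(A_k+k+24),\qquad\text{and also}\quad R_k\ge4n^2R_{k-1}^{2n}/\tau_{k-1}\ \text{ if }k>1.\tag{3.7}$$
By (3.6), we can then take $\tau_k$ so small that $E_k\cap\{|z|\le k\}$ is covered by sets $Q$ of diameter at most $1/k$ with
$$\sum_Q(\operatorname{diam}Q)^{(n-1)\alpha+1/k}\le1/k.\tag{3.8}$$

Put $W=\sum_kP^{(k)}$. We have $R_1\ge8n$ and $R_{k+1}\ge2R_k$. By (α)–(γ), $W$ is admissible and of class $C^1$, and $\nabla_sW$ is $\alpha$-Hölder in $s$. The function $f$ of Lemma 2.2 is thus $C^1$, by the inverse function theorem, and its level sets have the required smoothness.

**Step 3: location of the subgradients.** Let $p\in\partial^PW(z)$, with constants $\kappa,\rho$. We show that $z\in E_k$ whenever $k\ge\max\{\kappa,1/\rho\}$.

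Suppose not, and use the notation of Step 1 for the $k$-th block. Choose $i$ such that $\ell_i(z)$ is at distance greater than $w_i$ from $h_i(\mathbb Z+\frac12)$. With $e_1,\dots,e_n$ the standard basis, let
$$v=e_n-\sum_{1\le j<i}e_j/\theta_j.$$
Then $\ell_j(v)=0$ for $j<i$ and $\ell_j(v)=1$ for $j\ge i$. Moreover
$$|v|^2\le\frac n{\theta_{i-1}^2}=\frac nR\cdot\frac{\eta_i}{h_i}.\tag{3.9}$$
Along the line $z+rv$, the terms of $W$ behave as follows.

- The sum of the earlier blocks exceeds its tangent line at $r=0$ by at most $A_k|v|^2r^2$.
- The terms $P_j$ with $j<i$ are constant.
- The term $P_i$ is quadratic, with leading coefficient $-\eta_i/h_i$, on a closed interval of length at least $h_i/2$ with $0$ in its interior. This interval contains a point $r_0$ with $|r_0|=h_i/4$.
- The sum of the terms $P_j$ with $j>i$ is $(2\eta_i/R)$-Lipschitz in $r$.
- By (α), (3.7) and (3.9), the sum of the later blocks is Lipschitz in $r$ with constant $4n|v|/R_{k+1}\le R^{-n-1}\le\eta_i/R$.

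We also have $|r_0v|\le1/R\le1/k\le\rho$. Apply Lemma 2.3 with $\omega(r)=r$, $M=\eta_i/h_i-A_k|v|^2$ and $\varepsilon=3\eta_i/R$. It gives
$$\frac{\eta_i}4\le\frac{6\eta_i}R+(A_k+k)|v|^2\,\frac{h_i}4.$$
By (3.9), this implies $R\le24+n(A_k+k)$, contrary to (3.7).

We have shown that
$$\operatorname{dom}\partial^PW\subset\bigcup_{m\ge1}\ \bigcap_{k\ge m}\big(E_k\cap\{|z|\le k\}\big).$$
By (3.8), each of these intersections is $\mathcal H^\gamma$-null for every $\gamma>(n-1)\alpha$. Lemma 2.2 gives $\operatorname{dom}\partial^Pf\subset H(\operatorname{dom}\partial^PW)$, and $H$ is locally Lipschitz. So $\operatorname{dom}\partial^Pf$ has dimension at most $(n-1)\alpha$. Theorem 3.3 completes the proof. □

## 4. A Consequence for Variational Inequalities

Let $C$ be a convex set. A point $\bar x\in C$ is a *Minty point* of $\partial f$ on $C$ if
$$\langle p,x-\bar x\rangle\ge0\quad\text{for all }x\in C,\ p\in\partial f(x).\tag{4.1}$$
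Theorem 4.4 of [9] identifies these points with the minimizers of a pseudoconvex function on $C$. Its proof uses the nonemptiness of $\partial f$ on $C$, although this is not among its stated hypotheses. Without such an assumption, a single locally Lipschitz function defeats the criterion on almost every translate of every convex set that has empty interior and more than one point.

**Proposition 4.1.** *Let $f$ and $\omega$ be as in Theorem 3.1, and let $C\subset\mathbb R^n$ be convex with empty interior. For almost every $a\in\mathbb R^n$, every point of $C+a$ is a Minty point of $\partial^\omega f$ on $C+a$, whereas $f$ has at most one minimizer on $C+a$.*

*Proof.* The set $D=\operatorname{dom}\partial^\omega f$ is countable and $C$ lies in a hyperplane. Hence $D-C$ is Lebesgue null. For $a\notin D-C$, the subdifferential is empty throughout $C+a$, so (4.1) imposes no condition. The minimizers of $f$ on $C+a$ form a convex set, which has at most one point by Theorem 3.1 iii). □
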